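# Feedback Capacity of a Single Unifilar Channel: Attainable Values and Non-Existence of Finite-Letter Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** No finite-letter formula gives the feedback capacity of all unifilar finite state channels (FSCs). This leaves open whether each channel has a formula of its own. We study which real numbers occur as feedback capacities. It is shown that every number in $(0,1)$ that can be computed to $n$ bits in work space $o(\sqrt n)$ is exactly the feedback capacity of a unifilar FSC with binary input, binary output, and strictly positive rational transition probabilities. The number of states depends on the prescribed value. The channel is strongly connected and indecomposable, and it is *resetting*: an output word that the encoder cannot avoid forces a known state. Conversely, the feedback capacity of every rational resetting unifilar FSC is computable in space $O(n^2)$. As a consequence, one fixed channel has a computable feedback capacity that is not the value of any formula built from rational constants, arithmetic, exponentials, logarithms, and finite-dimensional optimization. Furthermore, the feedback capacities of rational resetting unifilar FSCs are all polynomial-time computable if and only if every unary language in PSPACE is in P.

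## I. Introduction

In a finite state channel (FSC), the past influences the next output only through a state from a finite set. The channel is unifilar if the next state is determined by the current state, input, and output. An encoder with feedback can then track the state, and the feedback capacity is the value of a dynamic program [2]. This has led to closed formulas for the trapdoor channel [2] and the Ising channel [3], and to the single-letter $Q$-graph bounds [4].

Grigorescu, Boche, Schaefer, and Poor [1] showed that such results cannot be made uniform. As a function of the unifilar channel, the feedback capacity is not Banach-Mazur computable, and it is not the maximum of a continuous function over a compact finite-dimensional set. Both proofs use a jump of the capacity at a channel whose two states do not communicate. At that channel, the capacity itself has a closed form. These arguments therefore do not exclude a separate formula for each channel, and [1] closes by asking what happens on restricted classes of channels.

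Most other negative results also concern families of channels. Without feedback, the capacity of FSCs is not a computable function [5], [6]. With feedback, approximating the capacity of a Markov channel given as input is PSPACE-hard [7]. The preprint [8] states that exact threshold questions for rational unifilar FSCs are undecidable. We do not use that statement, and it does not exclude separate formulas either.

The closest result on individual values is due to Douglas and Mghirbi, as reported in [9]: every lower semicomputable number in $[0,1]$ is the capacity of a rational FSC. It builds on the construction of [5], in which there is no feedback and the state is hidden from the encoder. For unifilar channels with feedback, Varshney [10] designs channels whose capacity is the entropy of a given finite constrained graph. Such an entropy is the logarithm of an algebraic number.

This paper shows how far the negative results of [1] extend to a single well-behaved channel. For rational resetting unifilar FSCs, the capacity is computable to $n$ bits in space $O(n^2)$. Yet every number in $(0,1)$ that is computable in space $o(\sqrt n)$ occurs as such a capacity. We deduce, without any complexity-theoretic assumption, that one of these channels has no finite-letter formula of its own. To our knowledge, no rational unifilar channel with this property was known.

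The construction uses Savitch's recursion [11] and Barrington's commutator identity [12], which Cai and Furst [13] applied to polynomial space. It also uses Turakainen's simulation of weighted automata by probabilistic ones [14]. The new step makes the resulting capacity problem exactly solvable. The encoder is forced to be wrong at one leaf of a tree and is free to choose the leaf, so by concavity of entropy a uniform choice is optimal. The form of our statements is modeled on [15] and [16].

Sections II and III contain the information-theoretic background. Section IV states three questions, and Section V introduces the computational tools. Sections VI, VII, and VIII answer the questions in turn, and Section IX concludes.

### Notation

Logarithms are to base 2, $H_2$ is the binary entropy function, and $x_+=\max\{x,0\}$. The length of a word $w$ is $|w|$. The group $\Gamma$ is the alternating group $A_5$, with identity $1$. Constants in $O(\cdot)$ may depend on the channel or number under consideration.

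## II. Preliminaries

A *strategy* $\sigma$ is a sequence of input distributions $p(x_t|x^{t-1},y^{t-1})$. We often specify a strategy by giving the encoder private randomness.

**Definition 1** ([17]). The *directed information* from $X^N$ to $Y^N$ is
$$I(X^N\to Y^N)=\sum_{t=1}^N I(X^t;Y_t|Y^{t-1}).$$

For a rational $\eta\in[0,\frac12)$, let $\kappa=1-H_2(\eta)$ be the capacity of the binary symmetric channel BSC$(\eta)$. If its input has bias $\delta\in[0,\frac12]$, the output entropy falls short of one bit by
$$\ell(\delta)=1-H_2\big(\tfrac12+(1-2\eta)\delta\big)=\frac1{\ln2}\sum_{i\ge1}\frac{(2(1-2\eta)\delta)^{2i}}{2i(2i-1)}. \tag{1}$$
The function $\ell$ is increasing and convex, and $\ell(\delta)=\Theta(\delta^2)$.

## III. Finite State Channels with Feedback

### A. Basic Definitions

A *unifilar FSC* has finite alphabets $\mathcal X,\mathcal Y,\mathcal S$, an output law $W(y_t|x_t,s_{t-1})$, and a state update $s_t=f(s_{t-1},x_t,y_t)$. It is *rational* if all entries of $W$ are rational. It is *strongly connected* if every state can be reached from every state with positive probability. It is *indecomposable* if the dependence of the law of $S_t$ on the initial state vanishes as $t\to\infty$, uniformly over fixed input sequences.

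Both terminals know the initial state $s_0$.

**Theorem 1** ([2, Theorem 3 and its proof]). *For a strongly connected unifilar FSC and every $s_0$,*
$$C_{FB}=\lim_{N\to\infty}\frac1N\max_\sigma I(X^N\to Y^N|s_0).$$

**Definition 2.** A strongly connected unifilar FSC is *resetting* if there are a state $s_*$ and a nonempty output word $\omega$ with the following properties.

1. Whenever the most recent outputs spell $\omega$, the state is $s_*$.
2. There are $M$ and $\delta>0$ such that, from every state and under every strategy, $\omega$ occurs within the next $M$ outputs with probability at least $\delta$.

### B. Capacity per Cycle

Let $\iota_t$ be the value of $I(X_t,S_{t-1};Y_t|Y^{t-1}=y)$ at $y=Y^{t-1}$. Then $0\le\iota_t\le\log|\mathcal Y|$, and unifilarity gives $I(X^N\to Y^N|s_0)=\mathbb E\sum_{t\le N}\iota_t$. We need the following renewal formula.

**Lemma 1.** *Let a strongly connected unifilar FSC start in $s_*$, and let $\tau\ge1$ be a stopping time of the outputs. Suppose that under every strategy $S_\tau=s_*$ and $\Pr(\tau>t)\le c\varrho^t$, with fixed $c$ and $\varrho<1$. Then*
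$$C_{FB}=\sup_\sigma\frac{\mathcal I(\sigma)}{\mathbb E_\sigma\tau},\qquad \mathcal I(\sigma)=\mathbb E_\sigma\sum_{t=1}^\tau\iota_t .$$

*Proof.* Call the supremum $\rho$. Fix a strategy and apply the stopping rule repeatedly, obtaining times $0=\tau_0<\tau_1<\cdots$. Given $Y^{\tau_i}$, the state is $s_*$. The later inputs and outputs therefore have the law generated by some strategy started in $s_*$, with the same values $\iota_t$. Hence
$$\mathbb E\Big[\sum_{\tau_i<t\le\tau_{i+1}}(\iota_t-\rho)\,\Big|\,Y^{\tau_i}\Big]\le0 .$$
Sum over all cycles with $\tau_i<N$. The last of them exceeds time $N$ by at most the length of the longest of the first $N$ cycles. By the tail bound, this length has expectation $O(\log N)$. Thus $I(X^N\to Y^N|s_*)\le N\rho+O(\log N)$, uniformly in the strategy.

If one strategy $\sigma$ is restarted in every cycle, the displayed relation holds with equality when $\rho$ is replaced by $\mathcal I(\sigma)/\mathbb E_\sigma\tau$. This gives the matching lower bound, and Theorem 1 completes the proof. ∎

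## IV. Problem Formulation

We fix one rational channel and regard $C_{FB}$ as a real number. There are only countably many such numbers.

**Question 1:** *Which numbers are feedback capacities of rational, strongly connected, indecomposable unifilar FSCs?*

It is observed in [1] that the limit in Theorem 1 does not by itself make $C_{FB}$ a computable number. When the number is computable, one can ask about the cost.

**Question 2:** *How much memory and time are needed to compute $n$ bits of the feedback capacity of a fixed rational resetting FSC?*

The finite-letter formulas excluded in [1] have an arbitrary continuous objective. For a single channel, a constant objective would be such a formula. One must therefore specify the admissible building blocks, and we take those from which entropies are made.

**Question 3:** *Does every rational resetting FSC have its own finite-letter formula in terms of rational constants, arithmetic, exponentials, and logarithms?*

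## V. Complexity Framework

**Definition 3** (cf. [16]). A real number $\xi$ is *computable in space $S(n)$* if a deterministic Turing machine, on input $1^n$, writes an integer $z$ with $|\xi-z2^{-n}|\le2^{-n}$ on a write-only tape and uses $O(S(n))$ work cells. Polynomial-time computability is defined in the same way.

We use two standard facts.

- Division, iterated addition, and iterated multiplication of integers can be done in logarithmic space [18]. By truncating power series, the same holds for the $n$-bit evaluation of $\exp$ and $\log$ on fixed compact subsets of their domains, and of $\ell$ on $[0,\frac14]$.
- A chain of maps can be evaluated by recomputing intermediate bits on demand. The space needed is the sum of the spaces of the maps, plus $O(\log m)$ for each intermediate result of length $m$.

**Definition 4.** A function $G:\Sigma^*\to\mathbb Z$ is *recognizable* if there are integer matrices $M_a$, $a\in\Sigma$, and integer vectors $\alpha,\beta$ with
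$$G(a_1\cdots a_m)=\alpha^{\mathsf T}M_{a_1}\cdots M_{a_m}\beta .$$

The number of accepting paths of a nondeterministic finite automaton, with parallel edges allowed, is recognizable. Sums, differences, and products of recognizable functions are recognizable, by direct sums and Kronecker products. After adding one index, we may assume that $\alpha$ is the first unit vector and that the first column of each $M_a$ is zero.

**Lemma 2** (Barrington [12]). *For every $\varphi:\{0,1\}\to\Gamma$ and every gate $\diamond\in\{\vee,\wedge\}$ there are maps $\varphi_0,\dots,\varphi_3:\{0,1\}\to\Gamma$ with*
$$\varphi(v_0\diamond v_1)=\varphi_0(v_0)\varphi_1(v_1)\varphi_2(v_0)\varphi_3(v_1)\quad\text{for all }v_0,v_1\in\{0,1\}.$$

*Proof.* Every element of $A_5$ is a commutator [19]. Write $\varphi(1)\varphi(0)^{-1}=\mu\nu\mu^{-1}\nu^{-1}$. For $\wedge$, take the maps that send $v$ to $\mu^v$, $\nu^v$, $\mu^{-v}$, and $\nu^{-v}\varphi(0)$. For $\vee$, apply this to $v\mapsto\varphi(1-v)$ and negate both arguments. ∎

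## VI. Attainable Values of the Feedback Capacity

The main result gives a sufficient condition for Question 1.

**Theorem 2.** *Let $\eta\in[0,\frac12)$ be rational, and let $\xi\in(0,1-H_2(\eta))$ be computable in space $o(\sqrt n)$. Then there is a resetting, indecomposable unifilar FSC with $\mathcal X=\mathcal Y=\{0,1\}$ and all entries of $W$ in $\{\eta,\frac12,1-\eta\}$ such that $C_{FB}=\xi$.*

For $\xi\in(0,1)$, one may take $\eta=0$, or take $\eta>0$ small to obtain a strictly positive channel. For example, $\pi/4$, $1/e$, and $1/\sqrt2$ bits are feedback capacities of such channels.

**Corollary 1.** *There is a resetting, indecomposable unifilar FSC with binary input and output and transition probabilities in $\{0.01,0.5,0.99\}$ whose feedback capacity is computable in space $\sqrt n/\log n$ but not in space $o(\sqrt n/\log n)$.*

*Proof of Corollary 1.* The space hierarchy theorem [20], applied to binary expansions, gives a set $\mathcal H$ of positive integers such that $n\in\mathcal H$ is decidable in space $O(\sqrt n/\log n)$ but not in space $o(\sqrt n/\log n)$. Put
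$$\xi_{\mathcal H}=\tfrac12+\sum_{n\in\mathcal H}4^{-n}\le\tfrac56<1-H_2(0.01). \tag{2}$$
This number is computable in space $\sqrt n/\log n$, so Theorem 2 applies. Conversely, approximate $4^n\xi_{\mathcal H}$ within $\frac18$ and round to the nearest integer. The later terms contribute at most $\frac13$, so the result is odd exactly when $n\in\mathcal H$. ∎

*Proof of Theorem 2.* Let $N_5,N_6,\dots$ be any integers with $0\le N_h<2^{h^2}$ such that $N_h$ can be computed from $h$ in space $o(h)$. Write $N_h=\sum_{j=0}^{h^2}\chi(h,j)2^j$ with bits $\chi(h,j)$. The proof has five steps.

- Step I defines trees of words, with $2^j$ trees for each pair $(h,j)$.
- Step II labels the leaves by elements of $\Gamma$. The product over a tree differs from $1$ exactly when $\chi(h,j)=1$.
- Step III builds a channel that draws a random word and penalizes the encoder for mispredicting its label.
- Step IV shows that the capacity is an explicit affine function of the sequence $(N_h)$.
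- Step V chooses the sequence so that the capacity is $\xi$.

**Step I: The words.** The alphabet $\Sigma$ has 31 letters. There are three header letters $\circ,\bullet,\square$, two gate letters $\vee,\wedge$, four branch letters $\mathsf 0,\mathsf 1,\mathsf 2,\mathsf 3$, and eight trailer letters, which are triples of bits. The other 14 letters are unused.

Let $h\ge5$ and $d=h(h+1)$. A *header of type $(h,j)$*, where $0\le j\le h^2$, is a word $u\in\{\circ,\bullet\}^j\square^{h^2-j}$. There are $2^j$ such headers.

An *address* is a string $z$ of $d$ branch letters. Reduce it modulo 2 and parse the result as $Z_1e_1\cdots Z_he_h$, with $Z_i\in\{0,1\}^h$ and $e_i\in\{0,1\}$. Put
$$(A_0,B_0)=(0^h,1^h),\qquad (A_i,B_i)=\begin{cases}(A_{i-1},Z_i)&\text{if }e_i=0,\\ (Z_i,B_{i-1})&\text{if }e_i=1.\end{cases}$$
Let $\diamond_1\cdots\diamond_d=(\vee^h\wedge)^h$. Let $\langle j\rangle$ be the $h$-bit expansion of $j$, which exists because $h^2<2^h$. Define
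$$w(u,z)=u\;\diamond_1z_1\cdots\diamond_dz_d\;[\langle j\rangle,A_h,B_h],$$
where the bracket consists of $h$ trailer letters that carry the three strings on parallel tracks. This word has length $h^2+2d+h=3d$ and determines $u$ and $z$. Let $\mathcal L$ be the set of all words $w(u,z)$.

We claim that there is a recognizable $G$ with
$$G(w)=0\ \text{ for }w\in\mathcal L,\qquad G(w)\ge1\ \text{ for }w\notin\mathcal L. \tag{3}$$

Say that $w$ has the *right shape* if it consists of a word in $\{\circ,\bullet\}^*\square^*$, then a sequence of blocks, and then at least five trailer letters. A block is a sequence of gate-branch pairs whose last gate, and only that gate, is $\wedge$. This is a regular condition.

For such a word, let $h$ be the number of trailer letters and $n_i$ the number of letters $\vee$ in block $i$. Read $Z_i$ and $e_i$ from that block. Then $w\in\mathcal L$ exactly when the following equations hold.

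1. The header has length $h^2$, there are $h$ blocks, $\sum_i n_i=h^2$, and $\sum_i n_i^2=h^3$. These equations force $\sum_i(n_i-h)^2=0$.
2. The binary value of the first track is the number of letters $\circ$ and $\bullet$.
3. The binary value of the second track is that of $Z_i$ for the last $i$ with $e_i=1$, or $0$ if there is no such $i$.
4. The binary value of the complemented third track is that of the complemented $Z_i$ for the last $i$ with $e_i=0$, or $0$ if there is no such $i$.

Every quantity here is a polynomial in path counts of finite automata. Letters are counted by guessing one position. Pairs of letters $\vee$ in a common block are counted by guessing two positions. A binary value is counted by guessing a position that holds a 1 and offering two parallel edges at each later bit of the string. In conditions 3 and 4, the automaton also guesses the block and verifies the guess, which succeeds for at most one block.

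Let $G$ be the indicator of the wrong shape plus the sum of the squared differences in these equations. This proves (3). Note that $G$ does not depend on $(N_h)$.

**Step II: The labels.** A finite automaton that reads trailers defines, for each $(h,j)$, a directed graph on $\{0,1\}^h$. We put $A\to B$ if $A=B$ or if the automaton accepts $[\langle j\rangle,A,B]$. We choose the automaton so that
$$1^h\text{ is reachable from }0^h\iff\chi(h,j)=1. \tag{4}$$

To do so, cut the $h$ positions into cells of $c$ bits, with the last cell absorbing the remainder. Consider a one-tape Turing machine whose cells hold a work symbol and, read-only, the corresponding bits of $\langle j\rangle$. It scans these bits one at a time, writes $h$ and $j$ in binary, and then decides $\chi(h,j)$. It needs $O(c)$ control states and a work alphabet that does not depend on $c$.

Fix $c$ so large that the work symbol of a cell, together with the control state if the head is there, can be encoded by $c$ bits that are not all equal. Pad the last cell with zeros. Configurations are then strings in $\{0,1\}^h\setminus\{0^h,1^h\}$, and a finite automaton can check that $B$ is the successor of $A$. Add an edge from $0^h$ to the initial configuration, and edges from all accepting configurations to $1^h$.

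The machine uses $o(h)$ cells, so (4) holds for large $h$. For each of the finitely many remaining pairs $(h,j)$, the automaton stores the answer and accepts either the single edge $0^h\to1^h$ or no edge.

By Savitch's recursion, the formula
$$\exists Z_1\forall e_1\cdots\exists Z_h\forall e_h\;[A_h\to B_h] \tag{5}$$
says that there is a path of length at most $2^h$ from $0^h$ to $1^h$. Its value is therefore $\chi(h,j)$. It is a binary formula of depth $d$ whose gates at depth $i-1$ are $\diamond_i$.

Define a deterministic finite automaton with output $\gamma(w)\in\Gamma$ as follows. It stores a map $\varphi:\{0,1\}\to\Gamma$, initially with $\varphi(0)=1$ and $\varphi(1)\ne1$. On reading a gate followed by a branch letter $i$, it replaces $\varphi$ by the map $\varphi_i$ of Lemma 2. On the trailer it computes the truth value $v$ of $A_h\to B_h$ and outputs $\varphi(v)$. Its output outside $\mathcal L$ is irrelevant.

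Apply Lemma 2 inductively from the leaves of (5) to the root. For every header $u$ of type $(h,j)$, this gives
$$\prod_z\gamma(w(u,z))\ne1\iff\chi(h,j)=1. \tag{6}$$
All products over addresses are taken in lexicographic order.

**Step III: The channel.** Take a representation of $G$, normalized as in Section V. Fix $r\ge1$ such that $2^r>\sum_{i'}|M_a(i,i')|$ and $2^{r-1}\ge|\beta_i|$ for all $a$ and $i$. Put
$$\theta=2^{-r},\qquad T=2+32(r+23).$$
These constants do not depend on $(N_h)$. Let $p\ge1$ and $q\ge T$ be integers.

In a *noise use* of the channel, the output is a fair bit regardless of the input. The channel runs in frames, each of which has four parts.

1. *Waiting.* In the state $s_*$, the channel makes noise uses until the output is 1.
2. *Rounds.* Each round consists of $18+r+5$ noise uses. The first 18 inputs specify an *action* $(g_0,g_1,g_2)\in\Gamma^3$ through a fixed surjection, which exists because $60^3\le2^{18}$. In the next $r$ uses, the bits $x_t\oplus y_t$ form a *seed*. The last five outputs specify a letter of $\Sigma$, except that $00000$ means *stop*. Rounds continue until a stop occurs. Let $w$ be the word drawn before the stop.
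3. *Test.* There is one use of BSC$(\eta)$. If the test is *blocked*, its input is replaced by 0.
4. *Tail.* There are $p-1$ uses of BSC$(\eta)$ and $q-T$ noise uses. The channel then returns to $s_*$.

The state records the *phase*, meaning the current part, the position within the round or tail, and the output bits of the current letter. It also records the current action and seed, and three registers that are initialized when waiting ends.

- The first register runs the automaton for $\gamma$ on the letters drawn.
- The second holds a *claim* $g\in\Gamma$, initially $1$. In each round, put $g_3=(g_0g_1g_2)^{-1}g$. A branch letter $i$ replaces $g$ by $g_i$. Other letters leave $g$ unchanged.
- The third holds a *pointer*. This is either a matrix index with a sign, $(i,\varsigma)$, or one of the symbols $\star$ and $\dagger$. It starts at $(1,+1)$. On the letter $a$, it moves from $(i,\varsigma)$ to $(i',\varsigma\operatorname{sgn}M_a(i,i'))$ for exactly $|M_a(i,i')|$ of the nonzero seeds. On the zero seed, it moves from $(1,+1)$ or $\star$ to $\star$. In all other cases it moves to $\dagger$.

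The seed of the stopping round decides whether the test is blocked. The number of blocking seeds is
$$\begin{cases}2^{r-1}-\varsigma\beta_i&\text{if the pointer is }(i,\varsigma),\\ 2^{r-1}+1&\text{if the pointer is }\star\text{ and }g\ne\gamma(w),\\ 2^{r-1}&\text{otherwise.}\end{cases}$$
The test state remembers only whether it is blocked, and tail states record only the phase. Every update is a function of $(s_{t-1},x_t,y_t)$, so the channel is unifilar.

Keep only the states reachable from $s_*$. The channel is then strongly connected. A sufficiently long run of output zeros ends the frame and leaves the channel in $s_*$. Under any strategy, such a run occurs in the waiting part within a bounded time, with probability bounded away from zero. Hence the channel is resetting.

The phase is a Markov chain whose transition law does not depend on the inputs. It is irreducible, and it is aperiodic because of the loop at $s_*$. Moreover, $s_*$ is the only state with its phase. Two independent copies of the channel with the same inputs therefore meet in $s_*$ by time $t$ with probability tending to one, uniformly in the inputs and initial states. Coupling them from then on proves indecomposability.

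**Step IV: The capacity.** We apply Lemma 1 with $\tau$ the end of the frame. Waiting takes 2 uses on average, and the expected number of rounds is 32. Hence $\mathbb E_\sigma\tau=p+q$ for every strategy. Also, $\Pr(w)=32^{-|w|-1}$.

In a noise use, both $Y_t$ and $X_t\oplus Y_t$ are uniform given $X_t$ and the past. Under every strategy, the seed and letter of a round are therefore uniform, independent of each other, and independent of that round's action and of all earlier rounds. We may thus represent each action as a function of the earlier letters, the earlier seeds, and a random variable $U$ that is independent of all letters and seeds.

For nonempty $w$, let $\varepsilon(w)$ be the probability over $U$ that the final claim differs from $\gamma(w)$ when the letters spell $w$ and all seeds are zero. For the empty word, put $\varepsilon(w)=0$.

Given a nonempty $w$, the pointer ends at $\star$ exactly when all $|w|$ seeds are zero. This has probability $\theta^{|w|}$. For every $w$, induction on the length shows that
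$$\Pr\big((i,+1)\,\big|\,w\big)-\Pr\big((i,-1)\,\big|\,w\big)=\theta^{|w|}\big(\alpha^{\mathsf T}M_{w_1}\cdots M_{w_{|w|}}\big)_i .$$
Consequently, the blocking probability given $w$ is
$$b(w)=\tfrac12+\theta^{|w|+1}\big(\varepsilon(w)-G(w)\big). \tag{7}$$
By (3), we have $b(w)\le\frac12$ for $w\notin\mathcal L$, whatever the strategy.

*Converse.* Noise uses have $\iota_t=0$, and each BSC use in the tail has $\iota_t\le\kappa$. The test contributes $H(Y_{\rm test}|V)-H_2(\eta)$ in expectation, where $V$ denotes the earlier outputs.

The word $w$ is a function of $V$, so $H(Y_{\rm test}|V)\le H(Y_{\rm test}|w)$. Given $w$, the effective test input is 0 with probability at least $b(w)$. The conditional output entropy is thus at most $1-\ell\big((b(w)-\frac12)_+\big)$. By (7),
$$\mathcal I(\sigma)\le p\kappa-\sum_{w\in\mathcal L}32^{-|w|-1}\,\ell\big(\theta^{|w|+1}\varepsilon(w)\big). \tag{8}$$

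Fix a header $u$ of type $(h,j)$ with $\chi(h,j)=1$. Fix $U$, and set all seeds to zero. Each action is chosen before the letter of its round is drawn. Hence the claim after an address prefix is the ordered product of the claims after its four extensions. The final claims $g(z)$ therefore satisfy $\prod_z g(z)=1$.

By (6), at least one $g(z)$ differs from $\gamma(w(u,z))$. Averaging over $U$ gives
$$\sum_z\varepsilon(w(u,z))\ge1 .$$
There are $4^d$ addresses, and $\ell$ is increasing and convex. By Jensen's inequality, the words with header $u$ contribute at least
$$\lambda_h=4^d\,32^{-3d-1}\,\ell\big(4^{-d}\theta^{3d+1}\big),\qquad d=h(h+1), \tag{9}$$
to the sum in (8). For each $h$, there are $\sum_j\chi(h,j)2^j=N_h$ such headers. Thus $\mathcal I(\sigma)\le p\kappa-\sum_hN_h\lambda_h$.

*Achievability.* The encoder knows the header $u$ once the first gate letter has appeared. If $\chi(h,j)=0$, it sets $g(z)=\gamma(w(u,z))$ for all $z$. If $\chi(h,j)=1$, it privately draws a uniform address $z^*$. It sets $g(z)=\gamma(w(u,z))$ for $z\ne z^*$, and chooses $g(z^*)$ so that $\prod_zg(z)=1$.

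In both cases the product equals the initial claim. At each address prefix, the encoder factors the current claim into the products of $g(z)$ over the four subtrees. At all other times it takes a fixed action. This gives $\varepsilon(w(u,z))=\chi(h,j)4^{-d}$ for every $z$.

In the seed uses, the encoder sends independent fair bits. The seeds are then independent of all outputs before the test, so the blocking probability given $V$ is $b(w)$.

In the test, the encoder sends 1 if $b(w)\ge\frac12$. Otherwise it sends 0 with probability $(\frac12-b(w))/(1-b(w))$, using fresh randomness. The effective input is then 0 with probability $\max\{b(w),\frac12\}$. In the tail, it sends independent fair bits.

Every inequality of the converse is now an equality, and Lemma 1 yields
$$C_{FB}=\frac{p\kappa-\sum_{h\ge5}N_h\lambda_h}{p+q}. \tag{10}$$

**Step V: The parameters.** By (1) and (9), $\log\lambda_h=-Kh(h+1)+O(1)$ with $K=6r+17$. Choose $h_1\ge8K$ and put $h_{i+1}=\lfloor(1+\frac1{4K})h_i\rfloor$. This sequence grows geometrically, and
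$$\log\frac{\lambda_{h_i}}{\lambda_{h_{i+1}}}=K(h_{i+1}-h_i)(h_{i+1}+h_i+1)+O(1)\le\tfrac12h_{i+1}^2+O(1).$$
Taking $h_1$ large enough, we obtain
$$2\lambda_{h_i}/\lambda_{h_{i+1}}<2^{h_{i+1}^2}\quad\text{for all }i. \tag{11}$$

Whether $\xi/\kappa$ is rational or not, there are infinitely many positive integers $m$ with $\lceil m\xi/\kappa\rceil-m\xi/\kappa<\lambda_{h_1}/\kappa$. Since $0<\xi<\kappa$, a large such $m$ gives $p=\lceil m\xi/\kappa\rceil\ge1$ and $q=m-p\ge T$. Then
$$\Delta=p\kappa-(p+q)\xi\in[0,\lambda_{h_1}),$$
and $\Delta$ is computable in space $o(\sqrt n)$. None of these choices depends on $(N_h)$.

Set $N_h=0$ unless $h$ is one of the $h_i$, and define the remaining terms recursively. Let $R_i=\Delta-\sum_{l<i}N_{h_l}\lambda_{h_l}$. By a fixed algorithm, compute a rational $\rho_i$ within $\frac12$ of $R_i/\lambda_{h_i}$, and put
$$N_{h_i}=\max\{0,\lfloor\rho_i-\tfrac12\rfloor\}.$$
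By induction, $0\le R_{i+1}<2\lambda_{h_i}$. Hence $\sum_hN_h\lambda_h=\Delta$. The bound $N_h<2^{h^2}$ follows from (11) and $N_{h_1}=0$.

It remains to check the space bound. Stage $i$ appends $N_{h_i}$ to the list of earlier terms. It needs $\Delta$ and $\lambda_{h_1},\dots,\lambda_{h_i}$ to $O(h_i^2)$ bits. This takes space $o(h_i)$ for $\Delta$ and $O(\log h_i)$ for all other operations. Because the $h_l$ grow geometrically, the first $i$ stages together need space $\sum_{l\le i}o(h_l)=o(h_i)$.

The sequence $(N_h)$ thus satisfies the assumptions made at the start of the proof, and (10) gives $C_{FB}=\xi$. ∎

## VII. Complexity Analysis

We turn to Question 2. The next theorem limits how far Theorem 2 and Corollary 1 can be strengthened.

**Theorem 3.** *The feedback capacity of every rational resetting unifilar FSC is computable in space $O(n^2)$.*

*Proof.* Start in $s_*$, and let $\tau$ be the time at which $\omega$ is first completed. Then $\Pr(\tau>iM)\le(1-\delta)^i$, so Lemma 1 applies. Put
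$$F(\rho)=\sup_\sigma\big(\mathcal I(\sigma)-\rho\,\mathbb E_\sigma\tau\big).$$
Since $\mathbb E_\sigma\tau\ge1$, we have $F(\rho)\ge C_{FB}-\rho$ for $\rho<C_{FB}$ and $F(\rho)\le C_{FB}-\rho$ for $\rho>C_{FB}$.

Run through the nonnegative multiples $\rho$ of $2^{-n-1}$, and approximate $F(\rho)$ with error below $2^{-n-1}$. The first $\rho$ with a nonpositive result is within $2^{-n}$ of $C_{FB}$. It therefore suffices to approximate $F(\rho)$ for bounded $\rho$.

Replacing a strategy by its induced distributions $p(x_t|s_{t-1},y^{t-1})$ preserves the law of each $(S_{t-1},X_t,Y^t)$, by induction on $t$. We may thus assign one stochastic matrix $p_y(x|s)$ to each output word $y$ that does not contain $\omega$.

Let $P_y(s)$ be the probability of observing $y$ and then being in state $s$, and let $P_y=\sum_sP_y(s)$. These numbers depend only on the matrices at the proper prefixes of $y$. The word $y$ contributes
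$$P_y\log P_y-\sum_{a\in\mathcal Y}P_{ya}\log P_{ya}-\sum_{s,x}P_y(s)p_y(x|s)H\big(W(\cdot|x,s)\big)-\rho P_y \tag{12}$$
to $\mathcal I(\sigma)-\rho\,\mathbb E_\sigma\tau$. By the tail bound, there is a depth $D=O(n)$ such that omitting all words with $|y|\ge D$ changes the total by at most $2^{-n-3}$, for every strategy.

Round each $p_y$ to a stochastic matrix whose entries are multiples of $2^{-cn}$. Every probability in (12) changes by $O(D2^{-cn})$. The function $v\log v$ is Hölder continuous of order $\frac12$ on $[0,1]$, and there are only $2^{O(n)}$ words. For a large constant $c$, the total change is therefore at most $2^{-n-3}$. Likewise, evaluating each term (12) to $O(n)$ bits adds a total error of at most $2^{-n-3}$.

Maximize over the rounded matrices by depth-first search. At $y$, try every $p_y$, and add (12) to the recursively computed optima of the children. Each of the $D$ levels stores one matrix, one child index, a running sum, and a running maximum. This takes $O(n)$ bits per level. The probabilities in (12) are rationals with $O(n^2)$ bits, and they are recomputed from the stack when needed. The total space is $O(n^2)$. ∎

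For running time, Theorems 2 and 3 together give an equivalence.

**Corollary 2.** *The following statements are equivalent.*

1. *The feedback capacity of each rational resetting unifilar FSC is a polynomial-time computable number.*
2. *Every unary language in PSPACE is in P.*

*Proof.* Assume statement 1, and let a unary language be decidable in space $O(k^c)$ on input $1^k$, with $c$ a positive integer. Let $\mathcal H$ consist of the numbers $k^{3c}$, $k\ge1$, for which $1^k$ is in the language. The number $\xi_{\mathcal H}$ in (2) is computable in space $n^{1/3}$. By Theorem 2, it is the capacity of a rational resetting channel, so it is computable in polynomial time. As in the proof of Corollary 1, an approximation to $2k^{3c}+3$ bits decides whether $1^k$ is in the language.

Assume statement 2. Consider the pairs $(n,i)$ for which the algorithm of Theorem 3, on input $1^n$, writes a 1 in position $i$. Encoded in unary by a polynomial pairing function, they form a language in PSPACE. This language is then in P, so the output can be produced in polynomial time. ∎

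## VIII. Feedback Capacity as the Value of a Finite-Letter Formula

We now make Question 3 precise.

**Definition 5.** A real number *has a finite-letter formula* if it is the unique solution of a first-order formula, without parameters, over $(\mathbb R,0,1,+,\cdot,<,\exp)$.

This covers every expression built from rational constants, arithmetic, $\exp$, and $\log$, with finitely many nested suprema and infima over finite-dimensional sets described by such expressions. Roots of equations and case distinctions are allowed, and neither continuity nor compactness is required. In particular, it covers every entropic optimization problem with rational data, a fixed blocklength, and finitely many auxiliary variables on fixed finite alphabets. All of these may be tailored to the channel.

**Theorem 4.** *The feedback capacity of the channel in Corollary 1 has no finite-letter formula.*

*Proof.* Let $\mathcal R_m=\mathbb Z[x_1,\dots,x_m,e^{x_1},\dots,e^{x_m}]$. We use two results of Wilkie.

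- The theory of the real exponential field is model complete. Thus every formula is equivalent to an existential one [21, Second Main Theorem].
- If $F\in\mathcal R_m$ has a real zero, then it has a real zero at which some $F_1,\dots,F_m\in\mathcal R_m$ vanish with nonsingular Jacobian. This is [21, Theorem 5.1] in the form used in [22].

Let $\xi$ have a finite-letter formula. By the first result, we may take the formula to be existential. Remove nested exponentials and inequalities by introducing new variables. Then combine the equations by products and sums of squares. This gives an $F\in\mathcal R_m$ that has real zeros, all with first coordinate $\xi$. By the second result, $\xi$ is the first coordinate of a nonsingular zero $x^*$ of a square system over $\mathcal R_m$.

Run Newton's method on this system from a fixed rational point close enough to $x^*$, keeping $n+O(1)$ bits. The convergence is quadratic, so $O(\log n)$ steps give $n$ bits of $\xi$. Each step evaluates a fixed rational expression in the $x_i$ and $e^{x_i}$ on a compact set where the denominator does not vanish. It therefore needs space $O(\log n)$. Composing the steps shows that $\xi$ is computable in space $\log^2n$.

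By Corollary 1, the capacity in question is not computable in this space. ∎

The answer to Question 3 is therefore negative.

**Remark 1.** For a rational channel and a fixed finite $Q$-graph, the upper bound of [4] is a supremum of $I(X,S;Y|Q)$ over a set described by polynomial conditions with rational coefficients. Its value has a finite-letter formula. For the channel of Theorem 4, every such bound is therefore strict. The same holds for any other upper or lower bound covered by Definition 5.

## IX. Conclusion

We studied the feedback capacity of a fixed unifilar channel as a real number. The capacities of rational resetting channels include all numbers in $(0,1)$ that are computable in space $o(\sqrt n)$, and they are all computable in space $O(n^2)$. Within this class, the non-computability found in [1] has no counterpart for individual values. The absence of finite-letter formulas does have one, even for a strictly positive, strongly connected, indecomposable channel with binary input and output.

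Our channels have many states, whereas the examples in [1] have two. We do not know the smallest number of states for which Theorem 4 holds. The gap between the exponents $\frac12$ and $2$ also remains open, as does the extension of Theorem 3 to strongly connected channels that are not resetting.
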